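\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{\bf Double robustness for all analyses requires negative case weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for missing data produce one weighted data set on which any analysis can be run. We ask whether such a data set can be doubly robust for all analyses when its weights are nonnegative. It cannot, and we find the exact amount of negative weight needed: the probability that a record is incomplete and a draw from the correct imputation model gets it wrong. With less, bias is unavoidable, and at every sample size the best trade-off is attained by mixing imputation, inverse probability weighting and augmented weighting. Smoothness does not remove the obstruction. Let the response probability, the imputation model and the analyses have H\"older smoothness $\alpha$, $\beta$ and $t$ in $d$ covariates. The root-$n$ threshold is $\alpha+\beta=d/2$ with signed weights, but $\max(\alpha,\beta)+\min(\alpha,\beta,t)=d/2$ with nonnegative weights. When the covariate distribution is known, the minimax exponent for nonnegative weights is a step function of the response rate. The lower bounds cover multiple and fractional imputation, calibration, synthetic data, Bayesian posteriors and every other method that uses one fitted distribution for all analyses.
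\end{abstract}

\noindent{\it Keywords:} Case weights; Double robustness; Imputation; Minimax rate; Missing at random; Plug-in estimator.

\section{Introduction}

Large incomplete data sets, such as collections of electronic health records, are often prepared once and analyzed many times. The person who handles the missing values may not know which analyses will follow. The usual product is therefore a table of complete records with case weights, which can be passed to standard software.

Stacked multiple imputations \citep{Rubin87}, fractional imputation \citep{Kim11} and inverse probability weighting all have this form. So do the pseudo-expected estimating equations (PEEE) of \citet{Wang08}. \citet{Bakoyannis22} showed how to solve these equations from an augmented data set with case weights, and gave a closed-form variance estimator. Their point estimator is biased when the parametric imputation model is wrong, and the first problem they pose is to replace that model by machine learning. The established way to absorb the slow convergence of machine learning is doubly robust estimation \citep{Robins94,Chernozhukov18}, whose bias is a product of two estimation errors. The usual doubly robust estimator can also be written as a weighted data set, but some of its weights are negative. Such a data set is not a distribution, it can give negative probabilities, and many programs reject it.

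For a parameter chosen in advance, this defect can be repaired. Targeted maximum likelihood \citep{vdL06} and the bounded estimators of \citet{Robins07} and \citet{Tan10} do so, and \citet{Chan14} calibrate one set of weights to several parameters. Recent work obtains double robustness or debiasing through imputation for means and treatment effects \citep{Dagdoug26,Han26}. \citet{Cho24} go further and construct one fitted distribution that is debiased for all parameters satisfying certain empirical process and remainder conditions. These results suggest that negative weights might be avoidable altogether.

Existing lower bounds do not settle the matter. Those for smooth nuisance functions \citep{Robins09} and for black-box nuisance estimates \citep{Balakrishnan23,Jin24} concern one functional at a time, and so cannot detect a sign constraint. The closest negative results we know concern other problems. \citet{Bickel03} showed that a rate-optimal density estimator cannot in general be plugged uniformly into all bounded linear functionals. With complete data, however, the empirical distribution serves all those functionals with positive weights. \citet{Jacob15} showed that unbiased Monte Carlo estimators cannot in general be made nonnegative.

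Here we prove that negative weights are necessary and determine how much negative weight is needed. We first give an exact finite-sample trade-off between negative weight and sensitivity to each working model. We then find the root-$n$ threshold for nonnegative weights under smoothness assumptions, with a construction that reaches it. Finally, we obtain the exact minimax rate when the covariate distribution is known, and extend the necessity result beyond a single missing variable.

\section{Methods}

\subsection{Notation and Data}

Let $W\in[0,1]^d$ collect the fully observed variables, including auxiliary ones. Let $Y\in\{1,\ldots,M\}$, $M\ge2$, be the incomplete variable, and let $R=1$ when $Y$ is observed. The data are $n$ independent copies $D_i$ of $D=(W,R,RY)$. We assume that $R$ and $Y$ are independent given $W$. The law $P$ is then determined by the distribution $\mu$ of $W$ and by
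\[
\pi(w)=P(R=1\mid W=w),\qquad f_y(w)=P(Y=y\mid W=w).
\]
We write $I_y=1\{R=1,Y=y\}$. An \emph{analysis} is a bounded function $\psi(w,y)$, and its target is $\Psi_P(\psi)=E_P\,\psi(W,Y)$. Let $\cA_0$ be the measurable analyses with $|\psi|\le1$. For $t>0$, let $\cA_t$ be those for which every $\psi(\cdot,y)$ has H\"older norm of order $t$ at most one.

\subsection{Weighted Files}

A \emph{file} is a finite signed measure $Q$ on the values of $(W,Y)$, computed from the data and possibly from independent random numbers. It estimates $\Psi_P(\psi)$ by $Q\psi=\int\psi\,dQ$. A table with rows $(w_j,y_j)$ and weights $\omega_j$ is the file $\sum_j\omega_j\delta_{(w_j,y_j)}$. A file may have any number of rows, may alter or reweight observed records, and may invent new ones. It may depend on the model and on the class of analyses, but not on the particular $\psi$.

An analyst with estimating function $\psi_\theta$ solves $Q\psi_\theta=0$. For $\psi_\theta=\psi-\theta$ the solution is $Q\psi/Q1$. A nonnegative file remains one after normalization, so our lower bounds for nonnegative files apply to these solutions too.

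Let $Q^-$ be the negative part of $Q$. The \emph{negative mass} and the \emph{risk} of a file are
\[
N_P(Q)=E_P\,Q^-1,\qquad
\cR(Q;\cP,\cA)=\sup_{P\in\cP}\sup_{\psi\in\cA}\big[E_P\{Q\psi-\Psi_P(\psi)\}^2\big]^{1/2}.
\]
The supremum over analyses is outside the expectation, so there is no penalty for multiplicity. With complete data the empirical distribution has risk at most $n^{-1/2}$ over all of $\cA_0$.

\subsection{Three Files and Their Computation}

Let $\pi_0$ and $f_0$ be working models, treated as fixed. They may be machine learning fits from a separate sample. Three standard files give the row $(W_i,y)$ the weight $\omega_y(D_i)/n$, where
\begin{align*}
Q^{\rm imp}:&\quad \omega_y=I_y+(1-R)f_{0y}(W),\\
Q^{\rm ipw}:&\quad \omega_y=I_y/\pi_0(W),\\
Q^{\rm dr}:&\quad \omega_y=f_{0y}(W)+\{I_y-Rf_{0y}(W)\}/\pi_0(W).
\end{align*}
The first is the augmented PEEE data set of \citet{Bakoyannis22}, the second is inverse probability weighting, and the third is doubly robust. Define the bias in category $y$ by
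\[
B_y(Q;P)=\sup_{|g|\le1}\big|E_P\,Q(g1_y)-\Psi_P(g1_y)\big|,
\]
where $g1_y$ is the analysis $g(W)1\{Y=y\}$. For the three files it equals, respectively,
\begin{equation}\label{three}
\int(1-\pi)|f_y-f_{0y}|\,d\mu,\qquad
\int\Big|\frac{\pi}{\pi_0}-1\Big|f_y\,d\mu,\qquad
\int\Big|\frac{\pi}{\pi_0}-1\Big||f_y-f_{0y}|\,d\mu.
\end{equation}
The negative weights of $Q^{\rm dr}$ lie on rows that contradict an observed value, that is, rows with $R_i=1$ and $y\ne Y_i$. When both working models are correct and $\mu$ has no atoms, its negative mass is
\[
\nu(P)=\int(1-\pi)\sum_{y=1}^Mf_y(1-f_y)\,d\mu=P(R=0,\;Y'\ne Y).
\]
Here $Y'$ is an independent draw from the conditional distribution of $Y$ given $W$.

\section{Exact Bounds and Minimax Rates}

The formal conditions C1--C4 are collected in Appendix A. Our first result assumes no smoothness. Let $P_0=(\mu,\pi_0,f_0)$. For $\epsilon,\delta\in[0,1)$, let $\cP(\epsilon,\delta)$ consist of the laws $(\mu,\pi,f)$ with $|\pi-\pi_0|\le\epsilon\pi_0$ and $|f_y-f_{0y}|\le\delta f_{0y}$ for all $y$. This is a structure-agnostic model in the sense of \citet{Balakrishnan23}.

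\begin{theorem}
Assume C1, and let $\epsilon,\delta\in(0,1)$ and $u,v,\eta\ge0$. Let $Q$ be a file, based on any number of observations, such that for every $y$
\begin{align*}
B_y(Q;P)&\le u\,B_y(Q^{\rm imp};P)+\eta\quad\text{for all }P\in\cP(0,\delta),\\
B_y(Q;P)&\le v\,B_y(Q^{\rm ipw};P)+\eta\quad\text{for all }P\in\cP(\epsilon,0).
\end{align*}
Then
\[
N_{P_0}(Q)\ge(1-u-v)\,\nu(P_0)-M\eta\,(1+\epsilon^{-1}+\delta^{-1}).
\]
If $u+v\le1$, the file $uQ^{\rm imp}+vQ^{\rm ipw}+(1-u-v)Q^{\rm dr}$ satisfies the hypotheses with $\eta=0$ and attains equality.
\end{theorem}

See Appendix A.1 for the proof. Every file keeps a share of the bias of imputation, a share of the bias of weighting, and a share of the negative mass of $Q^{\rm dr}$. The three shares sum to at least one. Taking $u=v=0$ and $\eta$ equal to the risk gives
\begin{equation}\label{sa}
\cR\{Q;\cP(\epsilon,\delta),\cA_0\}\ge\frac{\nu(P_0)-N_{P_0}(Q)}{3M}\,\min(\epsilon,\delta).
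\end{equation}
By \eqref{three}, the better of $Q^{\rm imp}$ and $Q^{\rm ipw}$ has risk at most $\min(\epsilon,\delta)+Cn^{-1/2}$, whereas $Q^{\rm dr}$ has risk at most $\epsilon\delta+Cn^{-1/2}$. Suppose, for example, that $\nu(P_0)>0$ and both working models have error $n^{-1/4}$. Negative mass $\nu(P_0)$ then allows the rate $n^{-1/2}$. With $99\%$ of that mass, the best rate is $n^{-1/4}$.

One might hope that smoothness lets a file cancel negative weights against positive weights on nearby records. The next theorem determines how far this is possible. In the model $\cH$ of condition C2, $\pi$ has H\"older smoothness $\alpha$, each $f_y$ has smoothness $\beta$, and $W$ has an unknown density bounded above and below. Put
\[
s=\max(\alpha,\beta),\qquad \gamma=\max(\alpha,\beta)+\min(\alpha,\beta,t).
\]

\begin{theorem}
Assume C2 and let $t\ge0$.
\begin{itemize}
\item[(i)] There are nonnegative files $Q_n^{\rm nn}$ and signed files $Q_n^{\rm sg}$, with at most $Mn$ rows, such that
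\begin{align*}
\cR(Q_n^{\rm nn};\cH,\cA_t)&\le C\big\{n^{-1/2}+(n^{-1}\log^2n)^{\gamma/d}\big\},\\
\cR(Q_n^{\rm sg};\cH,\cA_0)&\le C\big\{n^{-1/2}+(n^{-1}\log^2n)^{(\alpha+\beta)/d}\big\}.
\end{align*}
\item[(ii)] If $s+t<d/2$, there is $c>0$ such that, for large $n$, every nonnegative file satisfies
\[
\sup_{P\in\cH}\sup_{\psi\in\cA_t}P\big\{|Q_n\psi-\Psi_P(\psi)|\ge cn^{-(s+t)/d}\big\}\ge1/25.
\]
\item[(iii)] If $s+t<d/2$, then for every sequence of nonnegative files there are one fixed $P\in\cH$ and one fixed $\psi\in\cA_t$ for which $\sqrt n\{Q_n\psi-\Psi_P(\psi)\}$ is not bounded in probability.
\end{itemize}
\end{theorem}

Appendix A.2 contains the proof. \citet{Robins09} showed that, when $\alpha+\beta<d/2$, even the mean of a binary $Y$ cannot be estimated uniformly at a rate faster than $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$. Since $\gamma=\min(s+t,\alpha+\beta)$, nonnegative files attain the root-$n$ rate when $\gamma>d/2$ and cannot when $\gamma<d/2$. For $t\le\min(\alpha,\beta)$ their minimax exponent is exactly $\min\{1/2,(s+t)/d\}$. In particular, for bounded analyses the two smoothness indices no longer add, and only the larger one counts.

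Part (iii) shows that the failure is not caused by asking for uniformity. It also has a Bayesian consequence, because a posterior draw of the law of $(W,Y)$ is a randomized nonnegative file. If $\max(\alpha,\beta)<d/2$, no prior, even a data-dependent one, gives root-$n$ posterior contraction for every bounded analysis at every $P\in\cH$.

When signed files attain the root-$n$ rate and nonnegative files do not, the constant of Theorem 1 returns. Neighborhoods in $\cH$ refer to the uniform distance between the covariate densities, the response probabilities and the imputation probabilities.

\begin{theorem}
Assume C2 with $\max(\alpha,\beta)<d/2<\alpha+\beta$. Every sequence of files with $\cR(Q_n;\cH,\cA_0)=O(n^{-1/2})$ satisfies
\[
\liminf_{n\to\infty}\,\sup_{P\in\cV}N_P(Q_n)\ge\nu(P_0)
\]
for every $P_0\in\cH$ and every neighborhood $\cV$ of $P_0$. The files $Q_n^{\rm sg}$ have this risk, and $N_P(Q_n^{\rm sg})\to\nu(P)$ uniformly on $\cH$.
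\end{theorem}

This is proved in Appendix A.3. Next suppose that the covariate distribution is known, as it may be from a census or registry. In the model $\cH_*$ of condition C3, $W$ is uniform, $\alpha=\beta=s<d/2$, and $\pi\ge\pi_*$, where $1/\pi_*$ is not an integer. A lower bound on the response probability usually affects only constants. Here it determines the exponent.

\begin{theorem}
Assume C3 and let $k=\lceil1/\pi_*\rceil$. Then
\[
\inf_{Q\ge0}\cR(Q;\cH_*,\cA_0)\asymp n^{-ks/\{2s+(k-1)d\}}.
\]
The rate is attained by a file with $n$ rows of equal weight.
\end{theorem}

The proof, in Appendix A.4, explains the steps. To remove first-order bias, a nonnegative file must place its weight where, on average, $1/\pi$ records lie close together. Clusters of $k$ records are rare, and relying on them increases the variance. For example, let $s=2$ and $d=6$. Signed files attain the exponent $1/2$. Nonnegative files attain $2/5$ if $\pi_*>1/2$, $3/8$ if $1/3<\pi_*<1/2$, and $4/11$ if $1/4<\pi_*<1/3$. These values decrease to $1/3$, the exponent for an unknown covariate distribution.

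The necessity of negative weights is not special to one missing variable. Let $D=(W,Z)$, where $Z$ takes finitely many values and has conditional probability vector $r(W)$. Suppose that the conditional distribution of $Y$ is identified by a smooth formula $f(w)=\phi\{r(w)\}$. Monotone dropout, discrete-time censoring and the distribution of a potential outcome all have this form. Given a working model $r_0$, the one-step file has weights $\omega_y(D_i)/n$, where
\[
\omega_y(w,z)=\phi_y\{r_0(w)\}+\dot\phi_y\{r_0(w)\}\{\mathbf 1_z-r_0(w)\}
\]
and $\mathbf 1_z$ is the $z$th unit vector. Let $P_0=(\mu,r_0)$, and let $\cP(\delta)$ be the laws $(\mu,r)$ with $|r_z-r_{0z}|\le\delta r_{0z}$ for all $z$.

\begin{theorem}
Assume C4 and let $\delta>0$ be sufficiently small. If $B_y(Q;P)\le\eta$ for all $y$ and all $P\in\cP(\delta)$, then
\[
N_{P_0}(Q)\ge E_{P_0}\sum_y\omega_y(D)^--C(\delta+\eta/\delta),
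\]
where $C$ does not depend on $n$, $\delta$ or $Q$. The one-step file has bias $O(\delta^2)$ on $\cP(\delta)$ and negative mass $E_{P_0}\sum_y\omega_y(D)^-$ at $P_0$.
\end{theorem}

See Appendix A.5 for the proof. Thus a nonnegative file can have bias $o(\delta)$ for all analyses if and only if the one-step weights are already nonnegative almost surely.

\section{Discussion}

We have determined what a single weighted data set can achieve when the models for missingness and imputation are estimated flexibly. If it must serve all bounded analyses, the negative weights of the doubly robust estimator cannot be reduced without losing double robustness. For the question raised by \citet{Bakoyannis22}, the answer has two sides. With arbitrary analyses and black-box fits, \eqref{sa} shows that no nonnegative case weights improve on the order of bias of plain imputation or plain weighting. If the analyses are at least as smooth as the rougher nuisance function, Theorem 2 gives nonnegative weights with the same root-$n$ threshold as unrestricted estimators.

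These results do not conflict with methods targeted to a given parameter, which may use a different file for each analysis. They show that simultaneous debiasing by one distribution, as in \citet{Cho24}, needs restrictions beyond the usual condition on the product of the nuisance errors. The analyses that defeat a nonnegative file vary rapidly with the covariates, and Theorem 2 measures how much of this variation must be excluded.

We took $Y$ to be categorical. Theorem 1 applies to a continuous $Y$ after grouping its values, and refining the groups shows that exact double robustness then requires negative mass $P(R=0)$. The constructions in Theorems 2--4 are proved only for categorical $Y$, and they establish rates rather than limit distributions. We have not studied them numerically. Other open points are the boundary case $\gamma=d/2$, the logarithmic factor in Theorem 2, and the analogue of Theorem 4 for unequal smoothness or integer $1/\pi_*$.

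\section*{Appendix A: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

For $a>0$, the H\"older norm $\|g\|_a$ is the maximum of the uniform norms of the derivatives of $g$ of order less than $a$ and the H\"older constants, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. For $a=0$ it is the uniform norm. Fix $L>1$ and $0<\kappa<1/(2M)$. The conditions are as follows.

\begin{itemize}
\item[C1.] The distribution $\mu$ has no atoms, and $\pi_0\ge\kappa$.
\item[C2.] For given $\alpha,\beta>0$, the model $\cH$ consists of all laws in which $W$ has a density $p$ with $\kappa\le p\le1/\kappa$, and in which $\pi\ge\kappa$, $\|\pi\|_\alpha\le L$, $f_y\ge\kappa$ and $\|f_y\|_\beta\le L$ for all $y$.
\item[C3.] The model $\cH_*$ is defined as in C2, with $p\equiv1$, with $\alpha=\beta=s<d/2$, and with $\pi\ge\pi_*$ in place of $\pi\ge\kappa$. Here $\pi_*\in(0,1)$ and $1/\pi_*$ is not an integer.
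\item[C4.] The distribution $\mu$ has no atoms. The map $\phi$ is twice continuously differentiable on a relatively open subset of the probability simplex, and $r_0$ takes values in a compact subset of that set.
\end{itemize}

Constants $c,C$ do not depend on $n$ and may change between occurrences. Expectations include any randomization of the file, and conditioning on the data includes conditioning on that randomization. Several proofs partition $[0,1]^d$ into $K=m^d$ equal cubes, and $n_j$ is then the number of records in cube $j$. If $b$ is smooth with support inside the open unit cube, $b_j$ denotes its copy rescaled to cube $j$. For any signs $\sigma_j$,
\begin{equation}\label{bump}
\Big\|\sum_j\sigma_jb_j\Big\|_a\le Cm^a.
\end{equation}
Priors with independent signs on small cubes are standard in minimax theory \citep{Robins09}. We use the same signs to choose the analysis.

\subsection{Proof of Theorem 1}

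The first lemma shows that a file responds to a rapidly varying perturbation only through the weight it puts at the observed covariate values.

\begin{lemma}
Let $\mu$ have no atoms, and let $e(D)$ satisfy $|e|\le1$ and $E_{P_0}(e\mid W)=0$. Let $\sigma(w)$ take independent uniform signs on the dyadic cubes of side $2^{-l}$, and put $dP_\sigma=\{1+\sigma(W)e(D)\}\,dP_0$. Let $\Lambda$ be a signed measure on $[0,1]^d$ computed from the data, whose total variation $\|\Lambda\|$ is integrable under $P_0$. Then
\[
\lim_{l\to\infty}E_\sigma E_{P_\sigma}\int\sigma\,d\Lambda=T(e),\qquad\text{where }T(e)=E_{P_0}\sum_{i=1}^ne(D_i)\Lambda(\{W_i\}).
\]
\end{lemma}

\begin{proof}
The expression under the limit is the $P_0$-expectation of
\[
E_\sigma\Big[\prod_{i=1}^n\{1+\sigma(W_i)e(D_i)\}\int\sigma\,d\Lambda\Big],
\]
which is bounded in absolute value by $2^n\|\Lambda\|$. Almost surely the $W_i$ lie in distinct cubes for all large $l$. Expanding the product then gives $\sum_ie(D_i)\Lambda(S_{il})$, where $S_{il}$ is the cube containing $W_i$. These cubes decrease to $\{W_i\}$, and dominated convergence applies.
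\end{proof}

We may assume $N_{P_0}(Q)<\infty$. The bias at $P_0$ is finite, so $E_{P_0}\|Q\|<\infty$. Fix $y$, let $\Lambda=Q(\cdot\times\{y\})$, and write $f=f_{0y}$. Define
\[
\rho=\pi_0(1-f),\qquad e_1=Rf-I_y,\qquad e_2=(1-f)(R-\pi_0),
\]
and $\nu_y=\int(1-\pi_0)f(1-f)\,d\mu$. Both $e_1$ and $e_2$ have conditional mean zero given $W$, and
\begin{equation}\label{identity}
\rho(W)+e_1(D)+e_2(D)=R-I_y\in\{0,1\}.
\end{equation}

Apply Lemma 1 with $e=\delta e_1$. This leaves $\pi_0$ unchanged and changes $f$ by $-\delta\sigma f(1-f)$. Moreover $P_\sigma\in\cP(0,\delta)$, and $B_y(Q^{\rm imp};P_\sigma)=\delta\nu_y$ by \eqref{three}. The target of the analysis $\sigma1_y$, averaged over $\sigma$, is $-\delta\int f(1-f)\,d\mu$. Hence
\[
T(e_1)\le-\int f(1-f)\,d\mu+u\nu_y+\eta/\delta.
\]
Next take $e=\epsilon e_2$. This leaves $f_0$ unchanged and multiplies $\pi_0$ by $1+\epsilon\sigma(1-f)(1-\pi_0)$. Thus $P_\sigma\in\cP(\epsilon,0)$ and $B_y(Q^{\rm ipw};P_\sigma)=\epsilon\nu_y$. The averaged target is zero, so
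\[
T(e_2)\le v\nu_y+\eta/\epsilon.
\]
At $P_0$ itself the bias is at most $\eta$, so
\[
E_{P_0}\int\rho\,d\Lambda\le\int\pi_0f(1-f)\,d\mu+\eta.
\]

Let $\chi(w)$ equal $R_i-I_y(D_i)$ at $w=W_i$ and $\rho(w)$ elsewhere. By \eqref{identity}, the three inequalities add to
\[
E_{P_0}\int\chi\,d\Lambda\le-(1-u-v)\nu_y+\eta(1+\epsilon^{-1}+\delta^{-1}).
\]
Since $0\le\chi\le1$, the integral is at least $-\Lambda^-1$. Summing over $y$ proves the bound.

For the last assertion, \eqref{three} shows that $Q^{\rm ipw}$ and $Q^{\rm dr}$ are unbiased on $\cP(0,\delta)$, and that $Q^{\rm imp}$ and $Q^{\rm dr}$ are unbiased on $\cP(\epsilon,0)$. The files $Q^{\rm imp}$ and $Q^{\rm ipw}$ are nonnegative and vanish on the rows where $Q^{\rm dr}$ is negative. The mixture therefore has negative mass $(1-u-v)\nu(P_0)$. \qed

\subsection{Proof of Theorem 2}

\paragraph{Part (i).}
We calibrate nonnegative weights \citep{Deville92} to doubly robust weights within small cubes. The calibration coefficients are estimated almost without bias by a Taylor expansion with independent factors, a device used by \citet{Robins08} and \citet{Koltchinskii23}. For a single functional, remainders of order $n^{-(\alpha+\beta)/d}$ from undersmoothing go back to \citet{Newey18}.

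\begin{lemma}
Let $\varphi$ be a rational map with no poles on a compact subset $\mathcal K$ of a Euclidean space, and let $\eta>0$. There is $C$ such that, for every integer $\ell\ge1$, the following holds. From $C\ell^2$ independent copies of a vector with entries in $[-1,1]$ and mean $\vartheta\in\mathcal K$, one can compute $\hat\varphi$ with $|\hat\varphi|\le C$ and
\[
|E\hat\varphi-\varphi(\vartheta)|\le Ce^{-\ell},\qquad
E|\hat\varphi-E\hat\varphi|^2\le C\ell^{-2},\qquad
P\{|\hat\varphi-\varphi(\vartheta)|>\eta\}\le Ce^{-\ell}.
\]
\end{lemma}

\begin{proof}
By compactness and Cauchy's estimates, there is $a>0$ such that, for all $x\in\mathcal K$, the symmetric multilinear maps $A_j(x)=\varphi^{(j)}(x)/j!$ have norm at most $Ca^{-j}$ and the Taylor series at $x$ represents $\varphi$ within distance $a$. Fix a small $\zeta\le1/3$. Form means $U_0,\ldots,U_\ell$ of disjoint blocks of size $C_1\ell$. For large $C_1$, Hoeffding's inequality gives $P(|U_i-\vartheta|>\zeta a/3)\le Ce^{-\ell}$.

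Let $x$ be a point of $\mathcal K$ nearest to $U_0$. For $i\ge1$, let $\Delta_i$ be the projection of $U_i-x$ onto the ball of radius $\zeta a$ about zero. Set
\[
\hat\varphi=\sum_{j=0}^{\ell}\binom{\ell}{j}^{-1}\sum_{1\le i_1<\cdots<i_j\le\ell}A_j(x)[\Delta_{i_1},\ldots,\Delta_{i_j}].
\]
Always $|\hat\varphi-\varphi(x)|\le C\zeta$, with $C$ free of $\zeta$. Outside an event of probability $Ce^{-\ell}$ we have $|x-\vartheta|\le2\zeta a/3$. This gives boundedness and, for small $\zeta$, the third inequality.

Given such an $x$, the $\Delta_i$ are independent with common mean $\bar\Delta=\vartheta-x+O(e^{-\ell})$. Therefore
\[
E(\hat\varphi\mid x)=\varphi(x+\bar\Delta)+O(\zeta^\ell)=\varphi(\vartheta)+O(e^{-\ell}).
\]
This gives the first inequality and shows that $E(\hat\varphi\mid x)$ has variance $O(e^{-\ell})$.

Finally, $\hat\varphi$ is Lipschitz in each $\Delta_i$ with constant $C\sum_j(j/\ell)\zeta^{j-1}\le C/\ell$. Each $\Delta_i$ has conditional variance at most $C/\ell$. The Efron--Stein inequality bounds the conditional variance of $\hat\varphi$ by $C\ell^{-2}$.
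\end{proof}

Let $\ell=\lceil\log n\rceil$. Let $m$ be the largest integer with $nm^{-d}\ge C_0\ell^2$, where $C_0$ is large, and put $h=1/m$. Fix a cube $j$, and let $E_j$ denote expectation given that $W$ lies in it. Let $z(w)$ list the monomials of degree at most $\lceil\max(s,t)\rceil$, in coordinates that map this cube onto $[0,1]^d$.

The matrices $E_j(zz^\top)$, $E_j(Rzz^\top)$ and $E_j(I_yzz^\top)$ have eigenvalues bounded below, uniformly over cubes and over $\cH$. The corresponding weighted least squares projections onto polynomials are therefore bounded in uniform norm. They approximate a function of bounded H\"older norm of order $a\le\max(s,t)$ to within $Ch^a$. In particular,
\begin{align*}
\bar f_y&=z^\top E_j(Rzz^\top)^{-1}E_j(zI_y)=f_y+O(h^\beta),\\
\bar a&=z^\top E_j(Rzz^\top)^{-1}E_j(z)=1/\pi+O(h^\alpha).
\end{align*}
The signed weight $\bar\omega_y=\bar f_y+\bar a(I_y-R\bar f_y)$ thus satisfies
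\begin{equation}\label{drlocal}
E(\bar\omega_y\mid W)-f_y=(\pi\bar a-1)(f_y-\bar f_y)=O(h^{\alpha+\beta}).
\end{equation}

Let $J_y=1$ if $\beta\ge\alpha$, and $J_y=I_y$ otherwise. Define
\[
\lambda_y=E_j(J_yzz^\top)^{-1}E_j(z\bar\omega_y),\qquad \tilde\omega_y=J_y\,z^\top\lambda_y.
\]
The ratio $f_y/E(J_y\mid W)$ is $f_y$ in the first case and $1/\pi$ in the second. In both cases it is at least $\kappa$ and has smoothness $s$. By \eqref{drlocal}, $z^\top\lambda_y$ is a weighted projection of this ratio, up to $O(h^{\alpha+\beta})$. Hence, for large $n$,
\[
z^\top\lambda_y\ge\kappa/2,\qquad E(\tilde\omega_y\mid W)-f_y=O(h^s),\qquad E_j\{z(\tilde\omega_y-f_y)\}=O(h^{\alpha+\beta}).
\]
The last relation uses $E_j(z\tilde\omega_y)=E_j(z\bar\omega_y)$. On the cube, any $\psi(\cdot,y)$ with $\psi\in\cA_t$ is a linear combination of $z$ with bounded coefficients plus a remainder $O(h^t)$. It follows that
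\begin{equation}\label{nnlocal}
E_j\{\psi(W,y)(\tilde\omega_y-f_y)\}=O(h^{\alpha+\beta}+h^{s+t})=O(h^\gamma).
\end{equation}

Consider the $E_j$-means of the monomials of up to three times the degree of $z$, multiplied by $1,I_1,\ldots,I_M$. The vector $\lambda_y$ is a fixed rational function of these means. So are the coefficients of $\bar\omega_y$, written as a combination of $1$, $I_y$ and $R$ with polynomial multipliers. These rational functions have no poles on the compact set of mean vectors that satisfy the eigenvalue bounds above.

By a Chernoff bound, with probability at least $1-1/n$ the first half of the sample contains, in every cube, the $C\ell^2$ records required by Lemma 2. If it does not, return the zero file, which adds $O(1/n)$ to the mean squared error. Otherwise estimate the coefficients in each cube by Lemma 2. Given the cube memberships, the estimates for different cubes are independent.

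Let the second half contain $n'$ records. For each of them and each $y$, the file $Q_n^{\rm nn}$ has a row $(W_i,y)$ with weight $J_y(D_i)\{z(W_i)^\top\hat\lambda_y\}^+/n'$. The file $Q_n^{\rm sg}$ uses instead the estimated $\bar\omega_y(D_i)/n'$.

Choose $\eta$ in Lemma 2 so small that $|\hat\lambda_y-\lambda_y|\le\eta$ implies $z^\top\hat\lambda_y\ge0$ on the cube. Taking positive parts then changes $Q_n^{\rm nn}\psi$ by a bounded quantity with mean absolute value $O(1/n)$, so we may ignore it. Given the first half, either estimator is an average of bounded independent variables and has variance $O(1/n)$. Its conditional mean is a sum over cubes of linear functions of the estimated coefficients, each of norm $O(h^d)$. That sum has variance
\[
O(h^{-d}h^{2d}\ell^{-2})=O(1/n).
\]
Its mean is within $O(1/n)$ of the value at the true coefficients. Equations \eqref{drlocal} and \eqref{nnlocal} bound the remaining bias and prove (i).

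\paragraph{Part (ii).}
We need an elementary fact about dependent signs.

\begin{lemma}
Let $\sigma_1,\ldots,\sigma_K$ be random signs with $E(\sigma_j\mid\sigma_i,\,i\ne j)\ge-\eta_j$, where the constants $\eta_j$ lie in $[0,1/2]$. For any constants $q_j\ge0$,
\[
P\Big(\sum_j\sigma_jq_j\ge-\sum_j\eta_jq_j\Big)\ge1/12.
\]
\end{lemma}

\begin{proof}
We also have $E(\sigma_j\mid\sigma_1,\ldots,\sigma_{j-1})\ge-\eta_j$. Sequential coupling gives independent signs $\sigma_j'\le\sigma_j$ with means $-\eta_j$. Each has kurtosis at most $7/3$, so $X=\sum_jq_j(\sigma_j'+\eta_j)$ satisfies $EX^4\le3(EX^2)^2$. H\"older's inequality gives $(E|X|)^2\ge EX^2/3$. Since $EX=0$,
\[
(E|X|)^2=4(EX^+)^2\le4\,EX^2\,P(X>0).
\]
Thus $P(X\ge0)\ge1/12$, the case $X=0$ being trivial.
\end{proof}

Call $P_0\in\cH$ \emph{regular} if $\pi_0$ and $f_0$ are infinitely differentiable, and if $\pi_0\le1$ and all the inequalities in C2 hold with a positive margin. Regular laws are dense in $\cH$. To see this, first mix $(p,\pi,f)$ with the constants $(1,1/2,1/M)$. Then contract the arguments of $\pi$ and $f$ slightly toward the center of the cube and mollify. We prove (ii) within an arbitrary neighborhood of any regular $P_0$, with $c$ depending on $P_0$.

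Choose smooth functions $0\le b,g\le1$ supported inside the unit cube, with $\int g>0$ and $b=1$ on the support of $g$. Let $\tau=c_0m^{-s}$ and $x=\tau\sum_j\sigma_jb_j$, with independent uniform signs $\sigma_j$. We perturb only the frequency of complete records with $Y\ne1$:
\[
dP_\sigma=Z_\sigma^{-1}\{1+x(W)(R-I_1)\}\,dP_0,
\]
where $Z_\sigma=1+\int x\rho\,d\mu_0$ and $\rho=\pi_0(1-f_{01})$. Under $P_\sigma$,
\[
p=\frac{p_0(1+\rho x)}{Z_\sigma},\qquad
\pi=\frac{\pi_0+\rho x}{1+\rho x},\qquad
f_y=\frac{f_{0y}(1+x1\{y\ne1\})}{1+(1-f_{01})x}.
\]
By \eqref{bump}, $P_\sigma\in\cH$ for small $c_0$, and $P_\sigma\to P_0$ uniformly as $m\to\infty$. Expanding in $x$ gives
\[
\Psi_{P_\sigma}(g_j1_1)=Z_\sigma^{-1}\{a_j-\tau\sigma_jv_j+O(\tau^2/K)\},
\]
where $a_j=\int g_jf_{01}\,d\mu_0\le C/K$ and $v_j=\int g_j(1-\pi_0)f_{01}(1-f_{01})\,d\mu_0$. Regularity gives $\sum_jv_j\ge v_0$ for a constant $v_0>0$. Take the smallest $m$ with $K\ge16n/(\kappa v_0)$.

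Put $q_j=Q_n(g_j1_1)\ge0$. For a sign vector $\xi$, define
\begin{equation}\label{err}
\err(\xi)=\sum_j\xi_j\{q_j-\Psi_{P_\sigma}(g_j1_1)\}.
\end{equation}
Since $s<d/2$, we have $\sum_j\sigma_ja_j=O_p(K^{-1/2})=o_p(\tau)$. Hence
\begin{equation}\label{twoerr}
\err(\sigma)\ge\sum_j\sigma_jq_j+\tau v_0-o_p(\tau),\qquad \err(1,\ldots,1)\ge\sum_jq_j-1,
\end{equation}
where the $o_p$ term does not depend on the file.

Changing $\sigma_j$ from $-1$ to $1$ cannot decrease the unnormalized likelihood of any record. It multiplies $Z_\sigma$ by at most $1+4\tau/(\kappa K)$. Whatever the data and the other signs, the posterior odds of $\sigma_j=1$ are therefore at least $\exp\{-4n\tau/(\kappa K)\}$. The corresponding conditional mean of $\sigma_j$ is at least $-2n\tau/(\kappa K)\ge-\tau v_0/8$.

By Lemma 3, applied given the data, with probability at least $1/12$ we have
\[
\sum_j\sigma_jq_j\ge-(\tau v_0/8)\sum_jq_j.
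\]
On this event, either $\sum_jq_j>2$ and the second error in \eqref{twoerr} exceeds one, or the first error is at least $3\tau v_0/4-o_p(\tau)$. So for large $n$ there are a fixed $\sigma$ and a fixed $\xi$ with $P_\sigma\{\err(\xi)\ge\tau v_0/2\}\ge1/25$. By \eqref{bump}, the analysis $cm^{-t}\sum_j\xi_jg_j1_1$ belongs to $\cA_t$ for small $c$. Since $m^{-t}\tau\asymp n^{-(s+t)/d}$, this proves (ii).

\paragraph{Part (iii).}
The space $\cH\times\cA_t$ is complete in the uniform metric. For an integer $A\ge1$, let $F_A$ be the set of pairs $(P,\psi)$ such that
\[
P\{\sqrt n\,|Q_n\psi-\Psi_P(\psi)|>A\}\le1/100\quad\text{for all }n\ge A.
\]
This set is closed. Indeed, along a convergent sequence of pairs and for fixed $n$, the laws of the data converge in total variation and the errors converge pointwise, so Fatou's lemma applies.

Suppose that $F_A$ has an interior point. Then there are a neighborhood $\cV$ of a regular law, an analysis $\psi_0$, and $\eta>0$ such that $(P,(1-\eta)\psi_0\pm\eta\psi)\in F_A$ for all $P\in\cV$ and $\psi\in\cA_t$. Subtracting the two errors gives
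\[
P\{\sqrt n\,|Q_n\psi-\Psi_P(\psi)|>A/\eta\}\le1/50
\]
for all such $P$ and $\psi$ and all $n\ge A$. This contradicts the local form of (ii) proved above. Each $F_A$ is therefore nowhere dense. By Baire's theorem some pair lies in no $F_A$, and its scaled error is not bounded in probability. \qed

\subsection{Proof of Theorem 3}

The risk bound for $Q_n^{\rm sg}$ is in Theorem 2. By Lemma 2 and the approximations preceding \eqref{drlocal}, its estimated weights converge in mean to $f_y+(I_y-Rf_y)/\pi$, uniformly on $\cH$. Its negative mass therefore converges uniformly to $\nu(P)$.

For the lower bound we may take $P_0$ regular, because regular laws are dense and $\nu$ is continuous. Fix $\eta>0$. Choose a smooth $0\le b\le1$, supported inside the unit cube, that equals one on a set of volume at least $1-\eta$. Let $S_j=\{b_j=1\}$ and $S=\bigcup_jS_j$. Take $m=\lceil n^a\rceil$ with $1/d<a<1/(2s)$, and $\tau=c_0m^{-s}$. Then $n/K\to0$ and $\sqrt n\,\tau\to\infty$.

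Put $\rho_y=\pi_0(1-f_{0y})$ and $e_y=R-I_y-\rho_y(W)$. With independent uniform signs $\sigma_{jy}$, define
\begin{equation}\label{prior}
dP_\sigma=\Big\{1+\sum_yx_y(W)e_y(D)\Big\}\,dP_0,\qquad x_y=\tau\sum_j\sigma_{jy}b_j.
\end{equation}
The covariate law is unchanged, and $\pi$ and $f$ are smooth functions of $(w,x_1,\ldots,x_M)$. So $P_\sigma\in\cV$ for small $c_0$ and large $n$. Direct differentiation gives $\partial f_y/\partial x_y=-f_{0y}(1-f_{0y})$ at $x=0$.

Below, $E$ averages over both the signs and the data. Let $\bar N=EQ_n^-1$, which we may assume finite. Let $q_{jy}=Q_n(S_j\times\{y\})$, let $\hat\sigma_{jy}$ be the posterior mean of $\sigma_{jy}$, and let $\rho_{jy}$ be the value of $\rho_y$ at the center of cube $j$.

Apply the risk bound to two analyses that vanish off $S$ and equal, on $S_j\times\{y\}$, the constants $\sigma_{jy}$ and $\rho_{jy}$ respectively. This gives
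\begin{align*}
E\sum_{j,y}\hat\sigma_{jy}q_{jy}&=-\tau\sum_y\int_Sf_{0y}(1-f_{0y})\,d\mu_0+o(\tau),\\
E\sum_{j,y}\rho_{jy}q_{jy}&=\sum_y\int_S\pi_0f_{0y}(1-f_{0y})\,d\mu_0+o(1).
\end{align*}
With $\chi_{jy}=\rho_{jy}+\hat\sigma_{jy}/\tau$, it follows that
\begin{equation}\label{chi}
E\sum_{j,y}\chi_{jy}q_{jy}\le-\nu(P_0)+\eta/\kappa+o(1).
\end{equation}

The posterior factorizes over cubes. If $n_j=0$, then $\hat\sigma_{jy}=0$. If cube $j$ contains only record $i$, then $\hat\sigma_{jy}=\tau b_j(W_i)e_y(D_i)$. In both cases $\chi_{jy}$ is within $C/m$ of $[0,1]$. Also $E\|Q_n\|=EQ_n1+2\bar N\le2+2\bar N$ for large $n$. These cubes therefore contribute at least $-\bar N-C(1+\bar N)/m$ to \eqref{chi}.

In the other cubes, each record changes the conditional log odds of $\sigma_{jy}$ by at most $C\tau$, so $|\chi_{jy}|\le Cn_j$. Apply the risk bound to an analysis with new independent signs on the sets $S_j\times\{y\}$, and average over those signs. The result is
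\[
E\sum_{j,y}\{q_{jy}-P_\sigma(W\in S_j,Y=y)\}^2\le C/n.
\]
The squares of the probabilities sum to at most $C/K$, so $E\sum_{j,y}q_{jy}^2\le C/n$. Moreover,
\[
E\sum_{j:\,n_j\ge2}n_j^2\le2E\sum_jn_j(n_j-1)\le Cn^2/K.
\]
By the Cauchy--Schwarz inequality, the cubes with $n_j\ge2$ contribute $O\{(n/K)^{1/2}\}=o(1)$ to \eqref{chi}. Hence $\liminf\bar N\ge\nu(P_0)-\eta/\kappa$. Since $\bar N\le\sup_{P\in\cV}N_P(Q_n)$ and $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem 4}

Let $m=\lceil n^{k/\{2s+(k-1)d\}}\rceil$ and $h=1/m$, so that the claimed rate is $h^s$. Because $s<d/2$, the ratio $K/n$ grows as a positive power of $n$. Also
\begin{equation}\label{balance}
n^kK^{-(k-1)}\asymp h^{-2s}.
\end{equation}

\paragraph{Lower bound.}
Choose a constant $\pi_0$ with $\pi_*<\pi_0<1/(k-1)$. Let $f_{01}=1/2$, with the other categories equally likely. Use the prior \eqref{prior} with only $x_1=\tau\sum_j\sigma_jb_j$ nonzero, where $\tau=c_0h^s$. Take $b$, $g$, $q_j$ and $\err$ as in the proof of Theorem 2(ii), and let $G=\int g$. For small $c_0$ the laws lie in $\cH_*$. Since $K^{-1/2}=o(\tau)$ and $\partial f_1/\partial x_1=-1/4$ at zero,
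\begin{equation}\label{targets}
\begin{split}
\err(\sigma)&=\sum_j\sigma_jq_j+\tau G/4+o_p(\tau),\\
\err(1,\ldots,1)&=\sum_jq_j-G/2+o(1).
\end{split}
\end{equation}

The signs are independent given the data. Since $e_1\ge-\pi_0/2$, their posterior means satisfy
\[
\hat\sigma_j=\tanh\Big[\sum_i\operatorname{artanh}\{\tau b_j(W_i)e_1(D_i)\}\Big]\ge-\tanh\{n_j\operatorname{artanh}(\tau\pi_0/2)\}\ge-\tau\pi_0n_j/2.
\]
The expected number of cubes with at least $l$ records is at most $K(n/K)^l$. For a large constant $k_1$, therefore, $\max_jn_j\le k_1$ with probability tending to one. By \eqref{balance} and Markov's inequality, with probability at least $0.99$ at most $C\tau^{-2}$ cubes have $n_j\ge k$.

Let $|q|$ be the Euclidean norm of $(q_j)$. Lemma 3 and the Cauchy--Schwarz inequality now show that, with probability at least $1/13$,
\begin{equation}\label{stair}
\sum_j\sigma_jq_j\ge-\frac{\tau\pi_0}{2}\sum_jn_jq_j\ge-\frac{\tau\pi_0(k-1)}{2}\sum_jq_j-C|q|.
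\end{equation}
Fix a small $c_1>0$. On the event \eqref{stair} there are three cases.
\begin{itemize}
\item If $\sum_jq_j\le G/2+c_1$ and $|q|\le c_1\tau$, then \eqref{targets} gives
\[
\err(\sigma)\ge\tau\big[G\{1-(k-1)\pi_0\}/4-Cc_1\big]-o_p(\tau).
\]
The bracket is positive for small $c_1$.
\item If $\sum_jq_j>G/2+c_1$, then $\err(1,\ldots,1)\ge c_1/2$ for large $n$.
\item If $|q|>c_1\tau$, the coefficients in \eqref{err} have norm at least $c_1\tau-K^{-1/2}\ge c_1\tau/2$. For new uniform signs $\xi$, the Paley--Zygmund inequality gives $|\err(\xi)|\ge c_1\tau/4$ with conditional probability at least $3/16$.
\end{itemize}
One case has probability at least $1/39$. Hence some fixed law and some analysis in $\cA_0$ have error at least $c\tau$ with probability at least $c$.

\paragraph{Upper bound.}
We correct a pilot estimate multiplicatively, as \citet{Jones95} do for densities. The correction is split into $k$ factors, each small enough to be nonnegative. Let $z$ list the monomials of degree at most $\lceil s\rceil$, rescaled to each cube.

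From the first half of the sample, estimate each $\pi f_y=E(I_y\mid W)$ by its empirical orthogonal projection onto piecewise polynomials, using cubes of side $h_0\asymp n^{-1/(2s+d)}$. The bias is $O(h_0^s)$ in $L_2$. The estimator is an average of independent functions with $L_2$ norm at most $Ch_0^{-d/2}$, so its stochastic error has fourth moment at most $C(nh_0^d)^{-2}$. Choose $(\tilde\pi,\tilde f)$ in $\cH_*$ whose products $\tilde\pi\tilde f_y$ are nearest in $L_2$ to these estimates. On the model, $(\pi,f)$ is a Lipschitz function of the products. Therefore
\[
\Delta=\int(\tilde\pi-\pi)^2+\sum_y\int(\tilde f_y-f_y)^2
\]
satisfies $(E\Delta^2)^{1/2}\le Cn^{-2s/(2s+d)}\le Ch^s$. The last inequality uses $k\ge2$ and $s<d/2$. We now condition on the first half.

Divide each cube of side $h$ into subcubes of side $h/J$, where $J$ is a large fixed integer. Let $S_w$ and $S_w'$ be the cube and subcube containing $w$. Let $\bar z_w$ be the average of $z$ over $S_w'$, and let $\Gamma$ be the average of $zz^\top$ over $S_w$. Define
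\[
H_w(v)=(J/h)^d1\{v\in S_w'\}+h^{-d}1\{v\in S_w\}\,z(v)^\top\Gamma^{-1}\{z(w)-\bar z_w\}.
\]
Then $\int H_wz=z(w)$, so $H_w$ integrates to one and reproduces polynomials. Also $|H_w|\le Ch^{-d}$, and $\int H_w^-\le C'/J$ with $C'$ free of $J$. Since $k\pi_*>1$, for large $J$ the function $(H_w^++H_w^-/\kappa)/(k\pi_*)$ has integral in $[1/k,1]$. Let $V_w$ be this function divided by its integral. Define
\[
F_{wy}(D)=V_w(W)+\frac{H_w(W)}{k\,\tilde\pi(W)}\Big\{\frac{I_y}{\tilde f_y(W)}-R\Big\}.
\]
The expression in braces lies in $[-1,1/\kappa]$, and $\tilde\pi\ge\pi_*$. Hence
\[
0\le F_{wy}(D)\le Ch^{-d}1\{W\in S_w\}.
\]

Let $U_{wy}$ be the average of $\prod_{l=1}^kF_{wy}(D_{i_l})$ over all sets of $k$ distinct records in the second half. Let $Q$ be the nonnegative file with density $\tilde f_y(w)U_{wy}$. Then $EU_{wy}=(1+x_{wy}/k)^k=1+x_{wy}+O(x_{wy}^2)$, where $x_{wy}$ is bounded and
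\begin{align*}
x_{wy}&=\int H_w\,\frac{\pi}{\tilde\pi}\Big(\frac{f_y}{\tilde f_y}-1\Big)\\
&=\frac{f_y(w)}{\tilde f_y(w)}-1+O(h^s)+\int H_w\Big(\frac{\pi}{\tilde\pi}-1\Big)\Big(\frac{f_y}{\tilde f_y}-1\Big).
\end{align*}
Here we used $\|f_y/\tilde f_y\|_s\le C$. Both $x_{wy}^2$ and the last integral are bounded by $C$ times the average over $S_w$ of the integrand of $\Delta$. Integrating over $w$, the conditional bias of $Q\psi$ is at most $C(h^s+\Delta)$ for every $\psi\in\cA_0$.

The estimator $Q\psi$ is a $U$-statistic of order $k$ with kernel
\[
\sum_y\int\psi(w,y)\tilde f_y(w)\prod_{l=1}^kF_{wy}(D_l)\,dw.
\]
The conditional expectation of this kernel given $l\ge1$ arguments is bounded by $Ch^{-d(l-1)}$, and it vanishes unless those $l$ records share a cube. Its second moment is thus at most $Ch^{-d(l-1)}$. Hoeffding's variance formula, $nh^d\le1$ and \eqref{balance} give
\[
\operatorname{Var}(Q\psi)\le C\sum_{l=1}^kn^{-l}h^{-d(l-1)}\le Cn^{-k}h^{-d(k-1)}\le Ch^{2s}.
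\]
The risk is therefore $O(h^s)$.

Finally, draw $n$ independent rows from $Q/Q1$ and give each the weight $Q1/n$, using zero weights if $Q1=0$. This adds at most $E(Q1)^2/n=O(1/n)$ to the mean squared error. \qed

\subsection{Proof of Theorem 5}

For any law in $\cP(\delta)$, Taylor's theorem gives
\begin{equation}\label{taylor}
\phi_y\{r(W)\}=E_P\{\omega_y(D)\mid W\}+O(\delta^2),
\end{equation}
with no remainder at $P_0$. This proves the bias bound for the one-step file. The formula for its negative mass holds because the $W_i$ are almost surely distinct.

For the lower bound we may again assume $E_{P_0}\|Q\|<\infty$. Fix $y$ and let $\Lambda=Q(\cdot\times\{y\})$. Put
\[
\rho(W)=P_0\{\omega_y(D)<0\mid W\},\qquad e=1\{\omega_y(D)<0\}-\rho(W).
\]
Apply Lemma 1 with $\delta e$. By \eqref{taylor}, the averaged target of $\sigma1_y$ is $\delta E_{P_0}(e\omega_y)+O(\delta^2)$. Together with the bias bound at $P_0$, this gives
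\[
T(e)\le E_{P_0}(e\omega_y)+C\delta+\eta/\delta,\qquad E_{P_0}\int\rho\,d\Lambda\le E_{P_0}(\rho\omega_y)+\eta.
\]
The left sides add to $E_{P_0}\int\chi\,d\Lambda$, where $\chi$ equals $1\{\omega_y(D_i)<0\}$ at $W_i$ and $\rho$ elsewhere. Since $0\le\chi\le1$, this is at least $-E_{P_0}\Lambda^-1$. The right sides add to $-E_{P_0}\omega_y^-+C\delta+\eta/\delta+\eta$. Summing over $y$ completes the proof. \qed

\end{document}
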